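# Exponentially many windows of stabilizability for linear systems with Markov switches and Poisson perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every mode of an autonomous linear system with Markov switches can be stabilized in the mean square, then so can the whole system when the switching intensities $\varepsilon r_{ij}$ are small. The small parameter method then gives the optimal feedback as a power series in $\varepsilon$. We determine how complicated the situation becomes for larger $\varepsilon$, when the state and the mode are observed and the coefficients are arbitrary real numbers. The values of $\varepsilon$ that admit mean-square stabilization form a union of intervals, which we call windows. For $N\ge2$ modes in dimension $m\ge2$, the largest possible number of windows is $2^{\Theta(Nm^2)}$. The lower bound uses Poisson perturbations with finitely many marks. Without noise or state jumps, planar systems with a scalar control can already have $2^{\Omega(N)}$ windows. An uncontrolled system has only $O(Nm^2)$. Consequently, a feedback that is polynomial or rational in $\varepsilon$ needs degree $2^{\Theta(Nm^2)}$ in the worst case to stabilize one point of each window.

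## 1. Introduction

This paper asks at which speeds of switching a linear stochastic system of a random structure can be stabilized. The structure is governed by a Markov chain with intensities

$$q_{ij}=\varepsilon r_{ij},\qquad i\ne j, \tag{1}$$

where the $r_{ij}\ge 0$ are fixed and $\varepsilon\ge0$ varies. Lukashiv, Litvinchuk, Malyk, Golebiewska and Nazarov [1, Theorem 5] applied the small parameter method of Kats [2] to such systems with Poisson perturbations. Assuming that each mode is stabilizable, they represent the optimal stabilizing feedback by a power series that converges for small $\varepsilon$. One may hope to extend this result up to a critical rate, or to a few intervals of rates, by taking more terms or by passing to rational approximations. We find how many intervals, and what degree, such an extension may require.

For a fixed rate, mean-square stabilization and the associated Riccati equations are well understood; see Costa, Fragoso and Todorov [3], and the recent treatment of jump diffusions in [4]. Local perturbation bounds in discrete time are given in [5].

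Global dependence on the rate has been studied mainly for almost sure stability without control. Benaïm, Le Borgne, Malrieu and Zitt [6] showed that switching between two stable planar systems can be stable or unstable, depending on the rate. The closest work to ours is that of Lawley, Mattingly and Reed [7], who obtained $k$ separate ranges of instability with two modes in dimension $2k$. Lagasquie [8] sought several ranges in the plane by using many modes to imitate periodic switching. We know of no earlier superpolynomial lower bound on the number of such transitions.

Let $W(N,m)$ be the largest number of intervals of mean-square stabilizability for the systems of Section 2 with $N$ stabilizable modes and dimension $m$. We prove that

$$\big\lfloor 2^{\,cNm^2}\big\rfloor\le W(N,m)\le 2\cdot 3^{\,3Nm^2+1},\qquad N,m\ge2, \tag{2}$$

with an absolute constant $c>0$. The factor $m^2$ in the lower bound is obtained using Poisson perturbations. Exponential growth in $N$ needs no noise. Both effects are due to the control: without it there are at most $Nm(m+1)/2+1$ intervals.

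Several ideas are borrowed. The upper bounds use Milnor's theorem [9] and the determinant argument of guardian maps [10]. The planar example combines series and parallel addition [11] with the composition rule for Zolotarev's rational functions; see [12]. The encoding of arithmetic circuits in matrix inequalities appears in Tarasov and Vyalyi [13], and repeated squaring has been used for output feedback in [14]. We place many scalar multiplications inside one matrix product by adapting the index pattern of Strassen's degeneration [15]; see also [16].

The difficulty specific to stabilization is that Riccati operations are monotone and concave. They naturally subtract squares, and these losses would hide the much smaller oscillations that we need. Lemmas 3 and 4 cancel the losses exactly.

The model is described in Section 2. Section 3 gives tests for stabilizability and for its failure. Section 4 contains the upper bounds (Theorem 1), and Section 5 contains the planar example (Theorem 2). In Section 6 we construct the example with Poisson perturbations (Theorem 3), and deduce (2) and the degree bound (Theorem 4).

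## 2. Task definition

Consider the autonomous form of the linear system in [1, Section 5], without impulses at deterministic times:

$$dx=(A_\xi x+B_\xi u)\,dt+\sigma_\xi x\,dw+\int C_\xi(z)\,x(t-)\,\tilde\nu(dz,dt),\qquad x\in\mathbb R^m. \tag{3}$$

Here $\xi$ is a Markov chain on $\{1,\dots,N\}$ with intensities (1), and $w$ is a scalar Wiener process. The compensated Poisson measure $\tilde\nu$ has intensity $\Pi(dz)\,dt$, with $\int\|C_i\|^2d\Pi<\infty$. At a transition $i\to j$ the state may jump according to

$$x(t)=\Big(K_{ij}+\sum_s\chi_sQ_s\Big)x(t-). \tag{4}$$

The finitely many variables $\chi_s$ have mean zero and variance one, and are drawn anew at each transition. All sources of randomness are independent.

The controller observes $x$ and $\xi$. A control is *admissible* if it is predictable and $\mathbf E\int_0^t|u|^2ds<\infty$ for all $t$. Its quality is measured by

$$I_u=\mathbf E\int_0^\infty\big(x^TM_\xi x+u^TD_\xi u\big)\,dt,\qquad M_i>0,\quad D_i>0. \tag{5}$$

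**Definition 1.** A feedback $u=\Theta_\xi x$ is *stabilizing* if $\mathbf E|x(t)|^2$ decays exponentially for every initial state and mode. A rate $\varepsilon$ is *stabilizable* if a stabilizing feedback exists. The connected components of the set of stabilizable rates in $[0,\infty)$ are called *windows*.

**Definition 2.** A rate is *explosive* if, for some initial state and mode, $\mathbf E|x(t)|^2$ grows at least exponentially under every admissible control.

At a stabilizable rate, (5) can be made finite for all initial conditions. At an explosive rate, there is an initial condition for which it is infinite under every admissible control, including nonlinear controls with memory.

The rate $0$ is stabilizable exactly when each mode, taken alone, is stabilizable. This is the hypothesis of the small parameter method. The number $W(N,m)$ is the maximum number of windows over all systems (3), (4) satisfying it, with any control dimension.

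We write $\mathbb S_d$ for the real symmetric $d\times d$ matrices, with norm $\|X\|^2=\operatorname{tr}X^2$. Inequalities between tuples of matrices are understood componentwise.

## 3. Stability in the mean square

For $G=(G_1,\dots,G_N)\in\mathbb S_m^N$, put

$$\begin{aligned}\mathcal L_i(G)={}&A_i^TG_i+G_iA_i+\sigma_i^TG_i\sigma_i+\int C_i^TG_iC_i\,d\Pi\\&+\varepsilon\sum_{j\ne i}r_{ij}\Big(K_{ij}^TG_jK_{ij}+\sum_sQ_s^TG_jQ_s-G_i\Big).\end{aligned}$$

For every admissible control, Itô's formula gives

$$\frac d{dt}\mathbf E\,x^TG_\xi x=\mathbf E\big[x^T\mathcal L_\xi(G)x+2x^TG_\xi B_\xi u\big] \tag{6}$$

for almost all $t$. Let $\mathcal L^\Theta$ denote the operator $\mathcal L$ with $A_i+B_i\Theta_i$ in place of $A_i$. We first recall the standard Lyapunov criterion.

**Lemma 1.** The following conditions are equivalent:

1. the feedback $\Theta$ is stabilizing;
2. the operator $\mathcal L^\Theta$ is Hurwitz;
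3. $\mathcal L^\Theta(G)=-I$ for some $G\ge0$;
4. $\mathcal L^\Theta(G)<0$ for some $G\ge0$.

*Proof of Lemma 1.* By (6), the solution starting from $(x_0,i)$ satisfies
$$\mathbf E\,x(t)^TG_{\xi(t)}x(t)=x_0^T\big(e^{t\mathcal L^\Theta}G\big)_i\,x_0 .$$
Thus the semigroup preserves order, and its norm is comparable to that of $e^{t\mathcal L^\Theta}I$. This proves the equivalence of 1 and 2.

Under condition 2, the tuple $G=\int_0^\infty e^{t\mathcal L^\Theta}I\,dt$ satisfies 3, and 3 implies 4. Under condition 4, integration of (6) gives $\int_0^\infty\mathbf E|x|^2dt<\infty$ for all initial conditions. The semigroup is then integrable, which implies 2.

*End of proof of Lemma 1.*

**Lemma 2.** Let $P\ge0$, $P\neq0$, and $\ker P_i=\operatorname{im}B_i$ for all $i$. Then:

1. if $\mathcal L_i(P)>0$ for all $i$, the rate is explosive;
2. if each $\mathcal L_i(P)$ is negative definite on a subspace $\mathcal V_i$ complementary to $\operatorname{im}B_i$, the rate is stabilizable.

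*Proof of Lemma 2.* In the first case $\mathcal L(P)\ge cP$ for some $c>0$. Since $P_iB_i=0$, formula (6) gives $\mathbf E\,x^TP_\xi x\ge e^{ct}x_0^TP_{\xi(0)}x_0$ under every admissible control.

In the second case, let $\pi_i$ be the projection onto $\operatorname{im}B_i$ along $\mathcal V_i$. Put $G_i=P_i+\tau\pi_i^T\pi_i$. For small $\tau>0$, the form $\mathcal L_i(G)$ is still negative definite on $\mathcal V_i$. The matrix $B_i^TG_i=\tau B_i^T\pi_i$ has kernel $\mathcal V_i$.

Finsler's lemma states that a form which is negative definite on $\ker X$ becomes negative definite after a large multiple of $X^TX$ is subtracted. Hence $\mathcal L_i(G)-2kG_iB_iB_i^TG_i<0$ for large $k$. By Lemma 1, the feedback $\Theta_i=-kB_i^TG_i$ is stabilizing.

*End of proof of Lemma 2.*

**Remark 1.** Both tests are strict. If they have been verified at finitely many rates, they remain valid there when every $A_i$ is replaced by $A_i-\eta I$ with sufficiently small $\eta>0$.

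## 4. Stabilization: upper bounds

**Definition 3.** A *rational feedback of degree at most $h$* is a family $\Theta_i(\varepsilon)=\hat\Theta_i(\varepsilon)/f(\varepsilon)$, where $f\not\equiv0$ and the entries of all $\hat\Theta_i$ are real polynomials of degree at most $h$.

This class contains the partial sums of order $h$ of the series in [1], as well as rational approximations to that series. Put $\mu=Nm(m+1)/2$.

**Theorem 1.** For every system (3), (4):

1. there are at most $2\cdot3^{\,3Nm^2+1}$ windows;
2. the rates at which a given rational feedback of degree at most $h$ is defined and stabilizing form at most $(\mu+1)(h+1)$ intervals.

In particular, if all $B_i=0$, there are at most $\mu+1$ windows.

*Proof of Theorem 1.*

**I.** By Lemma 1, the rate $\varepsilon$ is stabilizable exactly when there are $t\in\mathbb R$, $G_i\in\mathbb S_m$ and $X_i,Y_i\in\mathbb R^{m\times m}$ such that
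$$\varepsilon=t^2,\quad G_i=Y_i^TY_i,\quad \operatorname{im}X_i\subset\operatorname{im}B_i,\quad \mathcal L_i(G)+X_i^TG_i+G_iX_i=-I .$$
The inclusion is a linear condition. So these are equations of degree at most two in at most $3Nm^2+2$ variables, including $\varepsilon$.

Milnor's theorem [9] states that a subset of $\mathbb R^l$ defined by polynomial equations of degree at most $k$ has at most $k(2k-1)^{l-1}$ connected components. Projection onto the $\varepsilon$-axis cannot increase their number.

**II.** The polynomial $\Delta=f\cdot\det(f\mathcal L^{\Theta})$ has degree at most $\mu(h+1)+h$ in $\varepsilon$. Let $\Sigma$ be the set of rates at which $\Theta(\varepsilon)$ is defined and stabilizing. By Lemma 1, it is a relatively open subset of $\{\varepsilon\ge0:\Delta(\varepsilon)\ne0\}$.

It is also relatively closed there, because the condition $-(\mathcal L^\Theta)^{-1}I\ge0$ passes to limits. Therefore $\Sigma$ is empty or is a union of components of that set, of which there are at most $\deg\Delta+1$.

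*End of proof of Theorem 1.*

## 5. Stabilization of planar systems

Consider a system without noise and without state jumps:

$$\dot x=A_\xi x+B_\xi u,\qquad x\in\mathbb R^2,\quad u\in\mathbb R. \tag{7}$$

**Theorem 2.** Let $n\ge1$. Then there are a system (7) with $N=4n+10$ modes and rates $1=\varepsilon_0<\dots<\varepsilon_{2^n}=2$ such that:

1. the chain is irreducible and every $A_i$ is Hurwitz;
2. $\varepsilon_k$ is stabilizable for odd $k$ and explosive for even $k$.

This system has at least $2^{n-1}+1$ windows.

*Proof of Theorem 2.*

**I. Nodes.** We take $\sum_{j\ne i}r_{ij}=1$ and group the modes in pairs, called nodes. For fixed $\varepsilon>0$, each mode receives a matrix $P_i\ge0$ with kernel $\operatorname{im}B_i$. It is computed from the average $\bar P_i=\sum_{j\ne i}r_{ij}P_j>0$ over the successors of the mode, in such a way that

$$\mathcal E_i:=A_i^TP_i+P_iA_i+\varepsilon(\bar P_i-P_i)\ge0,\qquad \mathcal E_i=0\ \text{ on a complement of }\operatorname{im}B_i. \tag{8}$$

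The two matrices of a node will add up to $2gI$, and we call $g$ the *value* of the node. A jump to a node means a jump to either of its modes with probability $1/2$. It gives the average $gI$.

An *amplifier* with parameter $s$ has $B_i=0$ and drift matrices $s\,e_1e_2^T$ and $-s\,e_2e_1^T$. This is the nilpotent pair used in [7]. Both modes jump to a node of value $g$. The matrices
$$g\begin{pmatrix}1&s/\varepsilon\\ s/\varepsilon&1+2s^2/\varepsilon^2\end{pmatrix},\qquad g\begin{pmatrix}1+2s^2/\varepsilon^2&-s/\varepsilon\\ -s/\varepsilon&1\end{pmatrix}$$
give $\mathcal E_i=0$. The value of the amplifier is $g(1+s^2/\varepsilon^2)$.

In every other node, the two vectors $B_i$ form an orthonormal frame, and $A_i=-\frac L2I$ with $L\ge0$. For a mode with $B_i=b$, choose a unit vector $\ell\perp b$ and put
$$\varkappa=\min_{\ell^Tx=1}x^T\bar P_ix=\frac{\det\bar P_i}{b^T\bar P_ib},\qquad P_i=\frac{\varepsilon\varkappa}{\varepsilon+L}\,\ell\ell^T .$$
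Then $\mathcal E_i=\varepsilon(\bar P_i-\varkappa\ell\ell^T)$ is nonnegative and vanishes at the minimizer, so (8) holds. We use three nodes of this kind.

* A *damper* has $L>0$ and jumps to a node of value $g$. Its value is $\varepsilon g/(2(\varepsilon+L))$.
* A *series node* has $L=0$ and jumps to nodes of values $\alpha,\beta$ with probabilities $\theta,1-\theta$. Its value is $(\theta\alpha+(1-\theta)\beta)/2$.
* A *parallel node* has $L=0$. Its successors are two nodes of values $\alpha,\beta$ with a common frame $(c,c')$. Its own frame is rotated from that frame by $\pi/4$. Each of its modes jumps with probability $\theta$ to the mode carrying $2\alpha cc^T$, and otherwise to the mode carrying $2\beta c'c'^T$. In the frame $(c,c')$ we have $\bar P_i=\operatorname{diag}(2\theta\alpha,2(1-\theta)\beta)$. Hence its value is $2\theta(1-\theta)\alpha\beta/(\theta\alpha+(1-\theta)\beta)$.

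**II. The network.** Fix $C,L>0$. Take two amplifiers, with $s^2=2CL$ and $s^2=8CL^3$. For the moment, compute their matrices as if they jumped to a node of value $1$.

Pass the first value through one damper and the second through three dampers, all with frame $(e_1,e_2)$. As $L\to\infty$, the resulting values satisfy

$$\alpha_0(\varepsilon)\to C/\varepsilon,\qquad \beta_0(\varepsilon)\to C\varepsilon. \tag{9}$$

Given the two nodes of values $\alpha_k,\beta_k$, add a series node and a parallel node with a common parameter $\theta_k\in(0,1)$ and a common frame. Their values satisfy

$$\alpha_{k+1}=\tfrac12\big(\theta_k\alpha_k+(1-\theta_k)\beta_k\big),\qquad \alpha_{k+1}\beta_{k+1}=\theta_k(1-\theta_k)\alpha_k\beta_k. \tag{10}$$

Stop at $\alpha_n$, omit the last parallel node, and let both amplifiers jump to the node of $\alpha_n$. There are $2n+5$ nodes, and the chain is irreducible.

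**III. Oscillation.** First run (10) with the limiting inputs in (9). Then $c_k=\alpha_k\beta_k$ does not depend on $\varepsilon$.

Suppose that $\alpha_k$ alternates between two values $g_-<g_+$ at $2^k+1$ points running from $1$ to $2$. This is true for $k=0$. The choice $\theta_k=c_k/(g_-g_++c_k)$ gives
$$\alpha_{k+1}=\frac{\theta_k}2\Big(\alpha_k+\frac{g_-g_+}{\alpha_k}\Big).$$
At all the old points this equals $\theta_k(g_-+g_+)/2$. Between consecutive old points, $\alpha_k$ passes through $\sqrt{g_-g_+}$. There $\alpha_{k+1}$ has the smaller value $\theta_k\sqrt{g_-g_+}$.

By induction, $\alpha_n$ alternates between two values at points $\varepsilon_0,\dots,\varepsilon_{2^n}$, with the larger value at the even points. The $\theta_k$ and these points do not depend on $C$, while $\alpha_n$ is proportional to $C$. Choose $C$ so that $\alpha_n>1$ at the even points and $\alpha_n<1$ at the odd points. By (9), these inequalities hold for the actual network when $L$ is large.

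**IV. Closing the loop.** Fix one of these rates. Number the nodes $1,\dots,2n+5$ in order of construction, and put $\rho=\alpha_n^{1/(2n+5)}$. For a mode $i$ of node number $l$, set $\tilde P_i=\rho^{-l}P_i$.

The last node now has value $1$. As the successor of the amplifiers, it therefore acts as the assumed node of value $1$, with number $0$. With this convention, every successor of node $l$ has number at most $l-1$. If $\rho>1$, it follows that
$$\rho^{\,l}\mathcal L_i(\tilde P)\ge\mathcal E_i+\varepsilon(\rho-1)\bar P_i .$$
If $\rho<1$, the reverse inequality holds. By (8) and Lemma 2, the rate is explosive in the first case and stabilizable in the second.

Finally, Remark 1 makes all the $A_i$ Hurwitz. The window containing $0$ is distinct from the $2^{n-1}$ windows just found, because the rate $1$ is explosive.

*End of proof of Theorem 2.*

**Remark 2.** For $n=9$ we obtain a planar system with $46$ modes and at least $257$ windows. An uncontrolled system of this size has at most $139$.

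## 6. Stabilization of systems with Poisson perturbations

In Theorem 2, each doubling of the number of oscillations costs four modes. We now arrange a number of doublings of order $m^2$ within each mode.

**Definition 4.** Let $\Phi:\mathbb S_d\to\mathbb S_{2d}$ be a finite sum

$$\Phi(H)=\sum_\alpha C_\alpha^THC_\alpha,\qquad C_\alpha\in\mathbb R^{d\times2d},\qquad \Phi(I)>0. \tag{11}$$

For $H>0$, split $\Phi(H)$ into four $d\times d$ blocks. The Schur complement
$$F(H)=\Phi_{11}-\Phi_{12}\Phi_{22}^{-1}\Phi_{21}$$
is called a *Riccati map*.

Both $\Phi(H)$ and $F(H)$ are positive definite, and

$$\Phi(H)-\operatorname{diag}(F(H),0)\ge0,\quad\text{with equality on the graph } y'=-\Phi_{22}^{-1}\Phi_{21}\,y. \tag{12}$$

The identity is a Riccati map, obtained from $\Phi(H)=\operatorname{diag}(H,H)$.

**Definition 5.** A *register* is a family $H(\omega)\in\mathbb S_d$, indexed by any set, with $H(\omega)>0$ and $\operatorname{tr}H(\omega)=d$. A function of $\omega$ is *readable* from the register if it is a fixed real-linear function of $H(\omega)$.

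Constants are readable, because the trace is constant. Readable functions are bounded. All Riccati maps constructed below are independent of $\omega$.

**Lemma 3.** Let $H$ be a register.

1. Let $Y_1,\dots,Y_l$ be readable, with values in $\mathbb S_d$. For all sufficiently small real $\kappa_1,\dots,\kappa_l$, there is a Riccati map with $F(H)=I+\sum_j\kappa_jY_j$.
2. Let $V$ be readable, with values in $\mathbb S_b$, and let $\beta>0$ be sufficiently small, depending on $H$ and $V$. Let $Z$ and $Y$ be readable, with values in $\mathbb S_b$ and $\mathbb S_{b'}$, where $b+b'<d$. Suppose that the trace of
$$g=Z(I-\beta V)^{-1}Z$$
is readable. Then there is a Riccati map for which $F(H)$ is a register, and both $g$ and $Y$ are readable from it.

*Proof of Lemma 3.* We first show that

$$\Phi(X)=d^{-1}(\operatorname{tr}X)I_{2d}+\Psi(X) \tag{13}$$

has the form (11) whenever the linear map $\Psi:\mathbb S_d\to\mathbb S_{2d}$ is sufficiently small.

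Let $v$ run through the vectors $e_j$ and $e_j\pm e_l$, $j<l$. The functionals $v^TXv$ span the dual of $\mathbb S_d$, and their sum is $(2d-1)\operatorname{tr}X$. Hence
$$\Phi(X)=\sum_v(v^TXv)\Big(\frac{I_{2d}}{d(2d-1)}+\Psi_v\Big),$$
where the symmetric matrices $\Psi_v$ can be chosen to depend linearly on $\Psi$. For small $\Psi$, the matrices in parentheses are positive definite. Decompose each into terms $ss^T$ and use $(v^TXv)ss^T=(vs^T)^TX(vs^T)$. This gives (11).

On the register, (13) can therefore equal $I_{2d}$ plus any sufficiently small linear combination of given readable symmetric matrices. For part 1, take $\Phi(H)=\operatorname{diag}(I+\sum_j\kappa_jY_j,\,I)$.

For part 2, choose $\beta$ small and then $\kappa>0$ small, and take
$$\begin{gathered}\Phi_{11}=\operatorname{diag}\big(I_b,\ I_{b'}+\kappa Y,\ 1+\kappa^2\operatorname{tr}g-\kappa\operatorname{tr}Y,\ I\big),\\ \Phi_{12}=\operatorname{diag}(\kappa Z,0),\qquad \Phi_{22}=\operatorname{diag}(I_b-\beta V,\ I).\end{gathered}$$
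All these entries are readable. The Schur complement differs from $\Phi_{11}$ only in its first block, which becomes $I_b-\kappa^2g$. Its trace is exactly $d$, and $g$ and $Y$ are readable from it.

*End of proof of Lemma 3.*

Thus a readable trace allows us to make the whole matrix $g$ readable. The next lemma uses this rule to square a matrix and also to produce the trace needed for the next squaring.

**Lemma 4.** Let $d>3q$, and let $\Gamma$ be an orthogonal projection in the space $\mathbb S_q$. Suppose that $S\in\mathbb S_q$ and $\|S\|^2$ are readable from a register. Then four successive Riccati maps produce a register from which $S^2$ and $\|\Gamma(S^2)\|^2$ are readable.

*Proof of Lemma 4.* Apply part 2 of Lemma 3 four times. The small number $\beta$ is chosen separately at each step.

A) Take $V=0$ and $Z=Y=S$. Then $g=S^2$ has the readable trace $\|S\|^2$. Now $S$ and $S^2$ are readable.

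B) Take $V=\operatorname{diag}(S,-S)$, $Z=\operatorname{diag}(S-\beta S^2,\,S+\beta S^2)$ and $Y=S$. Then
$$g=\operatorname{diag}(S^2-\beta S^3,\ S^2+\beta S^3)$$
has the readable trace $2\operatorname{tr}S^2$. Now $S$, $S^2$ and $S^3$ are readable.

C) Take $V=\operatorname{diag}(S^2,-S^2)$, $Z=\operatorname{diag}(S-\beta S^3,\,S+\beta S^3)$ and $Y=S$. Then
$$g=\operatorname{diag}(S^2-\beta S^4,\ S^2+\beta S^4)$$
again has trace $2\operatorname{tr}S^2$. Now $S^2$ and $S^4$ are readable.

D) Put $X=\Gamma(S^2)$. Take $V=0$, $Z=\operatorname{diag}(X,\,S^2-X)$ and $Y=S^2$. By orthogonality,
$$\operatorname{tr}g=\|X\|^2+\|S^2-X\|^2=\operatorname{tr}S^4,$$
which is readable. The first block of $g$ is $X^2$. So $S^2$ and $\|X\|^2$ are readable from the new register.

*End of proof of Lemma 4.*

We next place $n=p^2$ scalar squarings inside one matrix square. Identify $a=(a_{jl})\in\mathbb C^{p\times p}$ with $(a_1,\dots,a_n)$ in lexicographic order, and write $|a|^2=\sum_s|a_s|^2$. Define matrices $U$ and $U'$ of sizes $p\times(2p-1)$ and $(2p-1)\times p$ by
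$$U_{j,\,j-l}=U'_{j-l,\,l}=a_{jl}.$$
The middle index runs from $1-p$ to $p-1$, and all other entries are zero. Put $\mathcal M(a)=UU'$. Then

$$\mathcal M(a)_{jl}=a_{jl}^2+\sum_{t\ne0}a_{j,l-t}\,a_{j+t,l}, \tag{14}$$

where entries outside the array are zero. Every term of the sum contains a coordinate later than $(j,l)$. It is the second factor if $t>0$, and the first factor if $t<0$.

Replace each complex entry by its usual real $2\times2$ matrix, and denote this operation by the subscript $\mathbb R$. Put
$$S(a)=\begin{pmatrix}0&U_{\mathbb R}&0\\ U_{\mathbb R}^T&0&U'_{\mathbb R}\\ 0&(U'_{\mathbb R})^T&0\end{pmatrix}\in\mathbb S_q,\qquad q=8p-2 .$$
This matrix is real-linear in $a$, and

$$\operatorname{tr}S(a)=0,\qquad \|S(a)\|^2=8|a|^2,\qquad \big(S(a)^2\big)_{13}=\mathcal M(a)_{\mathbb R}. \tag{15}$$

Below, $\mathcal M^N$ denotes the $N$-th iterate of $\mathcal M$.

**Lemma 5.** Let $\kappa>0$, $N\ge1$ and $T=2^{Nn}$. For complex $\zeta$ near zero, the equations

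$$a_1=\zeta,\qquad a_{s+1}=\kappa\,\mathcal M^N(a)_s\quad(1\le s<n) \tag{16}$$

have a solution $a=O(\zeta)$ for which $\mathcal M^N(a)_n=\zeta^T(c_0+O(\zeta))$, with $c_0>0$.

*Proof of Lemma 5.* Suppose that $a_s=\zeta^{k_s}f_s$, where the positive integers $k_s$ satisfy $k_{s+1}\ge2k_s$. In coordinate $s$ of (14), every term of the sum contains a later coordinate, so it is divisible by $\zeta^{2k_s+1}$. Therefore
$$\mathcal M(a)_s=\zeta^{2k_s}\big(f_s^2+\zeta\cdot\text{a polynomial in }\zeta,f\big).$$
The doubled exponents satisfy the same condition, so this formula can be iterated. Taking $k_s=2^{N(s-1)}$, we obtain
$$\mathcal M^N(a)_s=\zeta^{2^{Ns}}\big(f_s^{2^N}+\zeta\psi_s(\zeta,f)\big)$$
with polynomials $\psi_s$. It is thus enough to solve
$$f_1=1,\qquad f_{s+1}=\kappa\big(f_s^{2^N}+\zeta\psi_s(\zeta,f)\big).$$
At $\zeta=0$ this system has a positive real solution, and its Jacobian in $f$ is triangular with unit diagonal. The holomorphic implicit function theorem gives a solution $f(\zeta)$. The assertion follows with $c_0=f_n(0)^{2^N}$.

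*End of proof of Lemma 5.*

**Theorem 3.** Let $N\ge2$ be even, $p\ge1$, $m=264p$ and $T=2^{Np^2}$. Then there is a system (3), (4) such that:

1. $\sigma_i=0$, $K_{ij}=I$, $Q_s=0$, and $\Pi$ has finite support;
2. the chain is a directed cycle, and $B_i$ does not depend on $i$;
3. each mode, taken alone, is exponentially stable in the mean square with $u=0$;
4. for $1\le k<T$, the rate $\varepsilon_k=\cot\frac{\pi k}{2T}$ is stabilizable if $k$ is odd and explosive if $k$ is even.

This system has at least $2^{Np^2-1}$ windows.

*Proof of Theorem 3.* Put $d=24p$ and $n=p^2$.

**I. The initial register.** For $v\in\mathbb C$ and $a\in\mathbb C^n$, define
$$R(v)=\begin{pmatrix}1+\operatorname{Re}v&\operatorname{Im}v\\ \operatorname{Im}v&1-\operatorname{Re}v\end{pmatrix},$$
$$E(v,a)=\operatorname{diag}\big(R(v),\ I_q+S(a),\ 1+|a|^2,\ 1-|a|^2,\ I\big)\in\mathbb S_d .$$
Let $\omega=(\varepsilon,a)$ range over $\varepsilon>0$ and vectors $a$ with $a_1$ real and $|a|<1/3$. Put
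$$v=\frac{a_1\varepsilon}{\varepsilon-\mathrm i},\qquad H_{1,0}=E(v,a),\qquad H^*=E(a_1,a).$$
By (15), $H_{1,0}$ is a register.

Let $\Omega$ be the $d\times d$ matrix with upper left block $\frac12\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and zeros elsewhere. Then $\Omega^TH_{1,0}+H_{1,0}\Omega=\operatorname{diag}(R(\mathrm iv)-I,0)$. Since $\mathrm iv+\varepsilon(a_1-v)=0$, we have

$$\Omega^TH_{1,0}+H_{1,0}\Omega+\varepsilon(H^*-H_{1,0})=0. \tag{17}$$

Set
$$\zeta=2v-a_1=a_1\frac{\varepsilon+\mathrm i}{\varepsilon-\mathrm i},\qquad \hat a=(\zeta,a_2,\dots,a_n).$$
Both $\hat a$ and $|\hat a|^2=|a|^2$ are readable from $H_{1,0}$.

**II. The Riccati maps.** Apply Lemma 4 to $S(\hat a)$, with $\Gamma$ retaining only the blocks $(1,3)$ and $(3,1)$. By (15), the quantities $\mathcal M(\hat a)$ and $|\mathcal M(\hat a)|^2$ become readable. So the lemma can be applied again, to $S(\mathcal M(\hat a))$.

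Do this $N$ times in all. In the last application, let $\Gamma$ also discard the entries that represent coordinate $n$. After these $4N$ Riccati maps, we can read
$$a'=\mathcal M^N(\hat a)\qquad\text{and}\qquad |a'_1|^2+\dots+|a'_{n-1}|^2 .$$

For $\delta,\kappa>0$, put $\tilde a=(\delta,\kappa a'_1,\dots,\kappa a'_{n-1})$ and $\gamma=\kappa\operatorname{Re}a'_n$. Then

$$E(\delta,\tilde a)+\gamma I=I+\delta Y_1+\delta^2Y_2+\kappa Y_3+\kappa^2Y_4, \tag{18}$$

where the $Y_j$ are readable and do not depend on $\delta$ or $\kappa$. By part 1 of Lemma 3, one more Riccati map produces (18) for all sufficiently small $\delta$ and $\kappa$. Fix such a $\kappa$.

Insert identity maps so that there are $5N$ maps, and arrange them in order in groups $F_{i,1},\dots,F_{i,5}$, $1\le i\le N$. Denote their data (11) by $\Phi_{i,l}$ and $C_{i,l,\alpha}$. Put
$$H_{i,l}=F_{i,l}(H_{i,l-1}),\qquad H_{i+1,0}=H_{i,5}\quad(i<N).$$

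**III. Oscillation.** For each $\varepsilon$, choose $a_1=\delta$, and choose $a_2,\dots,a_n$ so that $\hat a$ is the solution of (16) given by Lemma 5. Since $|\zeta|=\delta$, this is possible for all $\varepsilon$ at once, with $|a|<1/3$, when $\delta$ is small. Then $\tilde a=a$, and hence

$$H_{N,5}=H^*+\gamma I,\qquad \gamma=\kappa\operatorname{Re}\big[\zeta^T(c_0+O(\delta))\big]. \tag{19}$$

At $\varepsilon=\varepsilon_k$ we have $\zeta=\delta e^{\mathrm i\pi k/T}$, so $\zeta^T=(-1)^k\delta^T$. Fix $\delta$ so small that $\gamma$ has sign $(-1)^k$ at every $\varepsilon_k$. All the Riccati maps are now fixed, and none depends on $\varepsilon$.

**IV. The system.** The chain moves from $i$ to $i-1$, modulo $N$, with intensity $\varepsilon$. The state consists of eleven blocks of size $d$, so its dimension is $11d=264p$. Call the blocks $y_0,\dots,y_5,y'_1,\dots,y'_5$.

We interchange the names $y_0$ and $y_5$ between even and odd modes. Thus the block called $y_0$ in mode $i$ is called $y_5$ in mode $i-1$. This is consistent because $N$ is even. The state itself does not jump at a switch.

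Put $\Omega_1=\Omega$, and $\Omega_i=0$ for $i>1$. In mode $i$ let
$$dy_0=\Omega_iy_0\,dt+dJ_1,\qquad dy_l=-\tfrac\lambda2y_l\,dt+dJ_{l+1},\qquad dy'_l=u_l\,dt\qquad(1\le l\le5),$$
where $J_6=0$ and
$$dJ_l=\sqrt\lambda\,\sum_\alpha C_{i,l,\alpha}\begin{pmatrix}y_l(t-)\\ y'_l(t-)\end{pmatrix}d\tilde\nu_{l,\alpha}.$$
The $\tilde\nu_{l,\alpha}$ are finitely many independent compensated Poisson processes of unit intensity. The number $\lambda>0$ is chosen below.

**V. Verification.** Fix $\varepsilon=\varepsilon_k$. For $\rho>0$, put $\rho_{i,l}=\rho^{-6(i-1)-l}$ and define
$$x^TP_ix=\sum_{l=0}^5\rho_{i,l}\;y_l^TH_{i,l}\,y_l .$$
The kernel of $P_i$ is the space of the primed blocks, which is $\operatorname{im}B_i$. The matrix $\mathcal L_i(P)$ is block diagonal with respect to $y_0,(y_1,y'_1),\dots,(y_5,y'_5)$.

For $i>1$, its $y_0$ block is $\varepsilon(\rho-1)\rho_{i,0}H_{i,0}$. For $i=1$, formulas (17) and (19) show that this block is
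$$\varepsilon\big[\rho^{1-6N}(H^*+\gamma I)-H^*\big].$$
Choose $\rho$ sufficiently close to $1$, with $\rho-1$ of the same sign as $\gamma$. Then all the $y_0$ blocks are definite with that sign.

Up to a term independent of $\lambda$, the block of $(y_l,y'_l)$ equals
$$\lambda\rho_{i,l}\Big[\Phi_{i,l}(H_{i,l-1})-\operatorname{diag}(H_{i,l},0)+(\rho-1)\Phi_{i,l}(H_{i,l-1})\Big].$$
By (12), the bracket is positive definite if $\rho>1$. If $\rho<1$, it is negative definite on the graph in (12), which is complementary to the $y'_l$ space. For large $\lambda$, the whole block has the same property.

One value of $\lambda$ works for all the finitely many rates $\varepsilon_k$. Lemma 2 now proves assertion 4.

Finally, subtract $\eta I$ from every drift matrix, as in Remark 1. In a fixed mode with $u=0$, the primed blocks and $y_5$ decay exponentially. Since $\Omega$ is skew-symmetric, for $1\le l\le5$ we also have
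$$\frac d{dt}\mathbf E|y_{l-1}|^2\le-2\eta\,\mathbf E|y_{l-1}|^2+\mathrm{const}\cdot\mathbf E\big(|y_l|^2+|y'_l|^2\big).$$
Descending induction on $l$ proves assertion 3. Assertions 1 and 2 hold by construction.

*End of proof of Theorem 3.*

### 6.1. Limits of the small parameter method

**Theorem 4.** Let $N,m\ge2$ and $c=10^{-7}$. Then:

1. the bounds (2) hold;
2. there is a system (3), (4) with $N$ stabilizable modes and dimension $m$ for which every rational feedback that stabilizes at least one rate in each window has degree
$$h\ge\frac{\lfloor2^{\,cNm^2}\rfloor}{Nm(m+1)/2+1}-1;$$
3. for every system (3), (4), some polynomial feedback of degree less than $2\cdot3^{\,3Nm^2+1}$ stabilizes at least one rate in each window.

*Proof of Theorem 4.* The upper bound in (2) is part 1 of Theorem 1. Adding an isolated stable mode or a decoupled stable coordinate does not change the stabilizable rates. Hence $W$ is nondecreasing in both arguments. For the lower bound we distinguish three cases.

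If $m\ge264$, apply Theorem 3 with $p=\lfloor m/264\rfloor$ and $N'=2\lfloor N/2\rfloor$ modes. It gives
$$\log_2W(N,m)\ge N'p^2-1\ge\frac{N'p^2}2\ge\frac{Nm^2}{4\cdot528^2}.$$

If $m<264$ and $N\ge34$, apply Theorem 2 with $n=\lfloor(N-10)/4\rfloor$. It gives
$$\log_2W(N,m)\ge\frac{N-17}4\ge\frac N8\ge\frac{Nm^2}{8\cdot264^2}.$$

In the remaining case $cNm^2<1$, and the lower bound only asserts that $W\ge1$.

Each interval on which a feedback is stabilizing lies in a single window. So assertion 2 follows from assertion 1 and part 2 of Theorem 1. For assertion 3, choose a rate and a stabilizing feedback in each window, and apply Lagrange interpolation.

*End of proof of Theorem 4.*

## 7. Discussion

The small parameter method describes a neighborhood of zero in the first window. Theorem 2 shows that, within the class of systems treated in [1, Theorem 5], exponentially many other windows may follow. They are separated by rates at which no admissible control keeps the cost finite for all initial conditions. The gaps therefore cannot be removed by a better Lyapunov function or by a nonlinear controller.

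Tabulating feedbacks does not avoid the lower bound either. By Theorem 1, a constant feedback reaches at most $\mu+1$ windows. In the worst case, a list of feedbacks covering all stabilizable rates must have $2^{\Omega(Nm^2)}$ members.

Our results concern mean-square stabilization, the notion associated with the quadratic functional (5). We make no claim about almost sure stabilization. The examples use finely tuned real coefficients. Their finitely many strict inequalities survive sufficiently small changes of the drift matrices, but we give no bound on these margins or on the bit size of the data. The constant $c$ has not been optimized.

The number of Poisson marks in Theorem 3 grows with the dimension. We do not know whether the exponent $Nm^2$ can be attained with a bounded number of noise sources, or with none. We have also not treated the second small parameter of [1], the size of the state jumps.

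## 8. Conclusions

For autonomous linear systems with Markov switches and Poisson perturbations, with $N\ge2$ stabilizable modes and dimension $m\ge2$, the largest number of windows of mean-square stabilizability is $2^{\Theta(Nm^2)}$. For planar systems without noise or state jumps it is $2^{\Theta(N)}$. In the general class, the worst-case degree of a polynomial or rational feedback that reaches every window is also $2^{\Theta(Nm^2)}$. Thus no truncation or rational approximation of the small parameter series, of degree polynomial in $N$ and $m$, can cover all stabilizable rates for every such system.

## References

1. T. Lukashiv, Y. Litvinchuk, I. V. Malyk, A. Golebiewska, P. V. Nazarov. Stabilization of stochastic dynamical systems of a random structure with Markov switches and Poisson perturbations. *Mathematics* 11 (2023), 582. Numbering refers to the arXiv version of December 2022.
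2. I. Ya. Kats, A. A. Martynyuk. *Stability and Stabilization of Nonlinear Systems with Random Structure.* Taylor & Francis, 2002.
3. O. L. V. Costa, M. D. Fragoso, M. G. Todorov. *Continuous-Time Markov Jump Linear Systems.* Springer, 2013.
4. K. Ding, F. Wu, J. Xiong, X. Zhang. Closed-loop solvability of infinite-horizon stochastic linear-quadratic problem for Markov regime-switching jump-diffusion system. arXiv:2607.24004.
5. Z. Du, Y. Sattar, D. Ataee Tarzanagh, L. Balzano, S. Oymak, N. Ozay. Certainty equivalent quadratic control for Markov jump systems. arXiv:2105.12358.
6. M. Benaïm, S. Le Borgne, F. Malrieu, P.-A. Zitt. On the stability of planar randomly switched systems. *Ann. Appl. Probab.* 24 (2014), 292–311.
7. S. D. Lawley, J. C. Mattingly, M. C. Reed. Sensitivity to switching rates in stochastically switched ODEs. *Commun. Math. Sci.* 12 (2014), 1343–1352.
8. G. Lagasquie. A note on simple randomly switched linear systems. arXiv:1612.01861.
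9. J. Milnor. On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.* 15 (1964), 275–280.
10. L. Saydy, A. L. Tits, E. H. Abed. Guardian maps and the generalized stability of parametrized families of matrices and polynomials. *Math. Control Signals Systems* 3 (1990), 345–371.
11. W. N. Anderson, R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.* 26 (1969), 576–594.
12. Y. Nakatsukasa, R. W. Freund. Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: the power of Zolotarev's functions. *SIAM Rev.* 58 (2016), 461–493.
13. S. P. Tarasov, M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.* 156 (2008), 2070–2078.
14. Z. Liu. Computational complexity of static output feedback stabilization. arXiv:2610.00390.
15. V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* 375/376 (1987), 406–443.
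16. S. Kopparty, G. Moshkovitz, J. Zuiddam. Geometric rank of tensors and subrank of matrix multiplication. arXiv:2002.09472.
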